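# A short convergence proof for the LQP method with a deflected search direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the logarithmic-quadratic proximal (LQP) method of Bnouhachem, Ou-yassine, Noor and Lakhnati converges for every solvable complementarity problem with a continuous monotone mapping, provided the proximal parameters are bounded away from zero. The proof works coordinate by coordinate and uses no earlier estimate for LQP methods. It covers the method as defined by those authors, and its relaxed version whenever the averaging weight $\rho\in(0,1)$ and the relaxation factor $\gamma\in(0,2)$ satisfy $(1-\rho)\gamma\le1$. This restriction is sharp: if $(1-\rho)\gamma>1$, the method can cycle for suitable values of the other parameters.

**Keywords:** nonlinear complementarity problem, monotone operator, logarithmic-quadratic proximal method, deflected direction.

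## 1 Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Our standing assumptions are that $F$ is continuous and monotone and that the solution set $\Omega^*$ of (1) is not empty.

The proximal point algorithm of Martinet [10] and Rockafellar [11] reduces (1) to a sequence of regularized complementarity problems. Auslender, Teboulle and Ben-Tiba [1] used a logarithmic-quadratic regularization, which turns each subproblem into a system of equations. From a point $x>0$, one looks for $\tilde x>0$ with

$$\beta F_j(\tilde x)+\tilde x_j-(1-\mu)x_j-\mu\frac{x_j^2}{\tilde x_j}=\xi_j,\qquad j=1,\dots,n, \tag{2}$$

where $\beta>0$, $0<\mu<1$ and $\xi$ is an error. Burachik and Svaiter [5] introduced a relative error tolerance for such methods. He, Liao and Yuan [8], Xu, He and Yuan [12] and Bnouhachem et al. [2,3] treated $\tilde x$ as a predictor and followed it with explicit corrections.

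Bnouhachem, Ou-yassine, Noor and Lakhnati [4] deflected the correction of [3] by a multiple of the preceding direction. Their main result [4, Theorem 4] is that the iterates converge to a solution if $\inf_k\beta_k>0$. The only proof we know is the one indicated there. It rests on the three-point LQP inequality and on two estimates quoted from [3]. It converts those estimates into a bound on an inner product, derives a distance estimate for the final step, and refers to [2,8,12] for the passage to the limit.

Our idea is to stay with coordinates. Equation (2) gives one componentwise inequality and one scalar identity (Lemma 1), and the correction direction is a componentwise minimum. Together these give the required inner-product bound directly (Lemma 2). We need no three-point inequality, no distance estimate for the intermediate point, and no lower bound on either correction step size. In the limit, the two relations of Lemma 1 become the conditions $F(x)\ge0$ and $x^TF(x)=0$.

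Several ingredients are known. The square in Lemma 1 is the one behind the usual LQP inequality [1,8]. Pairing two directions with a common step size is standard in projection and contraction methods [9]. The deflection rule and the induction that controls it go back to Camerini, Fratta and Maffioli [6]; they reach [4, Lemmas 4 and 5] through Han [7]. The closing Fejér argument is classical. Everything we use from these sources is proved below.

Two points about the statement in [4] need care.

* The method is defined in [4, (25)–(29)] without relaxation, and a factor $\gamma\in[1,2)$ is inserted afterwards. Theorem 1 covers the unrelaxed method for all its parameters, and the relaxed one when $(1-\rho)\gamma\le1$. For every other pair $(\rho,\gamma)$, the convergence claim is false for suitable values of the remaining parameters (Theorem 2).
* Continuity of $F$ is customary in this subject but is not listed in [4]. Section 4.2 shows that it cannot be omitted.

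## 2 Preliminaries

Inequalities, minima and maxima of vectors are taken componentwise. The Euclidean projection onto $\mathbb R^n_+$ is $P[w]=\max(w,0)$. It is nonexpansive, it fixes $\mathbb R^n_+$, and

$$x-P[x-w]=\min(x,w). \tag{3}$$

**Definition 1.** $F$ is monotone if $(F(y)-F(x))^T(y-x)\ge0$ for all $x,y\ge0$.

We use monotonicity only through the following consequence:

$$F(y)^T(y-x^*)\ge0\qquad\text{for all }y\ge0,\ x^*\in\Omega^*. \tag{4}$$

Indeed, the left side is at least $F(x^*)^T(y-x^*)=F(x^*)^Ty\ge0$.

**Lemma 1.** *Let $x,\tilde x>0$ satisfy (2), and put*

$$r=x-\tilde x,\qquad f=\frac{\beta F(\tilde x)}{1+\mu},\qquad d=r+\frac{\xi}{1+\mu},\qquad \varphi=\frac{\|r\|^2+r^T\xi}{1+\mu}. \tag{5}$$

*Then*

$$f\ge d\qquad\text{and}\qquad f^T\tilde x=d^Tx-\varphi. \tag{6}$$

*Proof.* Rearranging (2) gives

$$f_j-d_j=\frac{\mu}{1+\mu}\Big(\tilde x_j-2x_j+\frac{x_j^2}{\tilde x_j}\Big)=\frac{\mu}{1+\mu}\,\frac{r_j^2}{\tilde x_j}\ge0. \tag{7}$$

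Multiply by $\tilde x_j$ and sum to get $(f-d)^T\tilde x=\frac{\mu}{1+\mu}\|r\|^2=d^Tr-\varphi$. Since $\tilde x+r=x$, this is the identity in (6). ∎

## 3 Iterative method and convergence results

We recall the method of [4]. Fix $\mu,\eta,\rho\in(0,1)$ and $\gamma\in(0,2)$, and write

$$\theta=(1-\rho)\gamma.$$

Start from $x^1>0$ and $D_0=0$. Iteration $k$ has three steps.

**First step.** Find $\beta_k>0$, $\tilde x^k>0$ and $\xi^k$ that satisfy (2) at $x=x^k$, with

$$\|\xi^k\|\le\eta\|x^k-\tilde x^k\|. \tag{8}$$

Define $r^k,f^k,d^k,\varphi_k$ by (5). If $r^k=0$, stop. In that case (8) and (2) give $F(x^k)=0$, so $x^k\in\Omega^*$.

**Second step.** Set

$$\alpha_k=\frac{\varphi_k}{\|d^k\|^2},\qquad u^k=\alpha_kd^k,\qquad g^k=x^k-P[x^k-\alpha_kf^k],\qquad \psi_k=\frac{\|g^k\|^2+\|u^k\|^2}{2}.$$

**Third step.** Set

$$D_k=g^k+\lambda_kD_{k-1},\qquad \lambda_k=\max\Big(0,\,-\frac{(g^k)^TD_{k-1}}{\|D_{k-1}\|^2}\Big), \tag{9}$$

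with $\lambda_k=0$ if $D_{k-1}=0$, and

$$x^{k+1}=\rho x^k+(1-\rho)P[x^k-\gamma\delta_kD_k],\qquad \delta_k=\frac{\psi_k}{\|D_k\|^2}. \tag{10}$$

**Remark 1.** The quantity $\Phi(\alpha_k)=2\alpha_k\varphi_k-\alpha_k^2\|d^k\|^2$ of [4] equals $\|u^k\|^2$, so $\delta_k$ is the step size used there. The method [4, (25)–(29)] has $\gamma=1$ and $\xi^k=\beta_k(F(\tilde x^k)-F(x^k))$. With this error, (2) becomes

$$r_j\Big(1+\mu\frac{x_j}{\tilde x_j}\Big)=\beta F_j(x), \tag{11}$$

a quadratic equation for $\tilde x_j$ with exactly one positive root. We call this the *explicit predictor*. The results of this section allow any error satisfying (8).

**Lemma 2.** *If $r^k\ne0$, then $\alpha_k$ is well defined and positive, and*

$$\|u^k\|\ge\frac{1-\eta}{3}\,\|r^k\|, \tag{12}$$

$$(g^k)^T(x^k-x^*)\ge\psi_k>0\qquad\text{for all }x^*\in\Omega^*. \tag{13}$$

*Proof.* We drop the index $k$. By (8), $(1+\mu)\varphi\ge(1-\eta)\|r\|^2$ and $0<(1+\mu)\|d\|\le3\|r\|$. Hence $\alpha>0$, and $\|u\|=\varphi/\|d\|$ satisfies (12). In particular $\psi>0$.

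By (3), $g=\min(x,\alpha f)$. Using in turn $x^*\ge0$, (4), (6) and $\alpha\varphi=\|u\|^2$, we get

$$g^Tx^*\le\alpha f^Tx^*\le\alpha f^T\tilde x=u^Tx-\|u\|^2.$$

In each coordinate either $g_j=x_j$, or $x_j>g_j=\alpha f_j\ge u_j$ by (6). Thus $(g-u)^T(x-g)\ge0$, and

$$g^T(x-x^*)\ge(g-u)^Tx+\|u\|^2\ge(g-u)^Tg+\|u\|^2=\psi+\tfrac12\|g-u\|^2.\qquad∎$$

**Theorem 1.** *Let $F$ be continuous and monotone, let $\Omega^*\neq\emptyset$, and let $\theta\le1$, as is always the case for $\gamma=1$. Then, unless the method has stopped at a solution, its second and third steps are well defined, $x^{k+1}>0$, and*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\theta(2-\gamma)\|u^k\|^2\qquad\text{for all }x^*\in\Omega^*. \tag{14}$$

*If the method does not stop and $\inf_k\beta_k>0$, then $\{x^k\}$ converges to a solution of (1).*

*Proof.* Fix $x^*\in\Omega^*$. We first show by induction that

$$D_{k-1}^T(x^k-x^*)\ge0. \tag{15}$$

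This is clear for $k=1$. If it holds for $k$, then (9) and (13) give $D_k^T(x^k-x^*)\ge\psi_k>0$. So $D_k\neq0$, the point $x^{k+1}$ is defined, and $x^{k+1}\ge\rho x^k>0$. Since $P$ is nonexpansive, $\|x^{k+1}-x^k\|\le\theta\delta_k\|D_k\|$. Therefore

$$D_k^T(x^{k+1}-x^*)\ge\psi_k-\theta\delta_k\|D_k\|^2=(1-\theta)\psi_k\ge0,$$

which completes the induction.

Convexity of $\|\cdot\|^2$, nonexpansiveness of $P$ and the bound $D_k^T(x^k-x^*)\ge\psi_k$ now give

$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\rho\|x^k-x^*\|^2+(1-\rho)\|x^k-x^*-\gamma\delta_kD_k\|^2\\&\le\|x^k-x^*\|^2-\theta(2-\gamma)\frac{\psi_k^2}{\|D_k\|^2}.\end{aligned} \tag{16}$$

By (9), $D_k$ is either $g^k$ or the component of $g^k$ orthogonal to $D_{k-1}$. Hence $\psi_k\ge\|g^k\|\|u^k\|\ge\|D_k\|\|u^k\|$, and (14) follows.

Suppose the method does not stop and $\inf_k\beta_k>0$. By (14), $\{x^k\}$ is bounded and $u^k\to0$. Then $r^k\to0$ by (12), so $d^k\to0$ and $\varphi_k\to0$ by (8). Lemma 1 says that

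$$F(\tilde x^k)\ge\frac{1+\mu}{\beta_k}\,d^k,\qquad F(\tilde x^k)^T\tilde x^k=\frac{1+\mu}{\beta_k}\big((d^k)^Tx^k-\varphi_k\big),$$

and both right sides tend to zero. Let $x^\infty\ge0$ be a cluster point of $\{x^k\}$, and hence of $\{\tilde x^k\}$. By continuity, $F(x^\infty)\ge0$ and $F(x^\infty)^Tx^\infty=0$, so $x^\infty\in\Omega^*$. By (14) with $x^*=x^\infty$, the distances $\|x^k-x^\infty\|$ are nonincreasing. A subsequence of them tends to zero, so $x^k\to x^\infty$. ∎

**Remark 2.** The case $\gamma=1$ contains [4, Theorem 4]. The quantitative statements are also retained: (16) with $\gamma=1$ is the progress bound [4, (36)], and (12) and (14) give the contraction inequality [4, (46)] when $\theta\le1$. Since only (4) was used, Theorem 1 also holds for continuous pseudomonotone $F$.

**Remark 3.** The condition $\theta\le1$ served only to propagate (15). Suppose that, after computing $x^{k+1}$, we reset $D_k$ to zero whenever $D_k^T(x^k-x^{k+1})>\psi_k$. Then (15) propagates for every $\theta$, so the same proof applies to this modified method for all $\gamma\in(0,2)$. No reset occurs when $\theta\le1$.

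## 4 Two examples

This section shows that the restriction on $\theta$ and the continuity of $F$ cannot be dropped. It plays no part in the proof of Theorem 1.

Both examples use the explicit predictor, and in both the error has the form $\xi=-tr$ with $0<t<1$. In that case (5) gives

$$\alpha=\frac{(1-t)(1+\mu)}{(1+\mu-t)^2},\qquad u=\frac{1-t}{1+\mu-t}\,r. \tag{17}$$

### 4.1 Example I: over-relaxation can produce a cycle

Consider the condition

$$\theta\,c(t)>1\ \text{ for some }t\in(0,\eta),\qquad\text{where }\ c(t)=\frac{t(1-t)}{(1+\mu)(1+\mu-t)}. \tag{18}$$

For fixed $t\in(0,1)$ we have $c(t)\to t$ as $\mu\to0$. So for every $\theta>1$, condition (18) holds if $\eta>1/\theta$ and $\mu$ is small. It also holds for the values $\mu=\rho=0.01$, $\gamma=1.9$, $\eta=0.9$ used in the experiments of [4], since then $\theta c(0.8)>1.4$.

**Theorem 2.** *Assume (18). There are a Lipschitz, strongly monotone $F:\mathbb R^2\to\mathbb R^2$ with $\Omega^*\ne\emptyset$ and a point $x^1>0$ with the following property. The method with the explicit predictor and $\beta_k=1$ is well defined, satisfies (8), and from $k=2$ on cycles through the four vertices of a square.*

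*Proof.* We prescribe the path, realize each step with an affine mapping, and then fit one monotone mapping to the values used.

*The path.* The rational function $\theta c-1$ is negative at $0$, so by (18) it changes sign at some zero $b\in(0,\eta)$. We have $b>c(b)=1/\theta>1/2$. Fix a compact interval $I\subset(1/2,\eta)$ with $b$ in its interior. Put $\kappa=b/(1+\mu)$, $R=5/(1-\kappa)-1$, and

$$y^1=(R,1),\quad y^2=y^6=(-1,1),\quad y^3=(-1,-1),\quad y^4=(1,-1),\quad y^5=(1,1).$$

For $1\le k\le5$, let $e^k$ be the unit vector in the direction $y^k-y^{k+1}$. Consecutive vectors $e^k$ are orthogonal, and $e^5=e^1=(1,0)$. Define

$$G(y)=y+\sigma(y_1-y_2)\,(1,-1),\qquad \sigma(s)=\min(1,\max(0,s-2)).$$

The mapping $G$ is Lipschitz and $G(0)=0$. It is strongly monotone with modulus $1$, because $\sigma$ is nondecreasing. The vectors $v^k=G(y^k)$ are

$$v^1=(R+1)e^1,\qquad v^k=y^k=e^k-e^{k-1}\quad(2\le k\le5).$$

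Put $\tilde y^k=y^k-\kappa v^k$. Then $\tilde y^1=(4,1)$ and $\tilde y^k=(1-\kappa)y^k$ for $2\le k\le5$. In all five cases $G(\tilde y^k)=(1-\kappa)v^k$. The eleven points $0$, $y^k$, $\tilde y^k$ $(1\le k\le5)$ are distinct.

Let $z=(T,T)$ and $x^k=z+y^k$. All limits below are taken as $T\to\infty$ and are uniform in $t\in I$.

*The steps.* For $1\le k\le5$ and $t\in I$, perform one iteration from $x^k$ with $\beta=1$ and the mapping

$$F_{k,t}(x)=t(v^k+x-x^k).$$

Then $\xi=-tr$. By (11), $|r_j|\le|v^k_j|$, so $x_j^k/\tilde x_j\to1$ and $r\to tv^k/(1+\mu)$. By (17), $u\to c(t)v^k$, and by (7), $f-d\to0$. Hence $g=\min(x^k,\alpha f)=\alpha f$ for large $T$, and

$$g\to c(t)v^k,\qquad \psi\to c(t)^2\|v^k\|^2.$$

For $k=1$, equation (11) gives $r_2=0$, hence $g_2=0$ and $D_1=(g^Te^1)e^1$. For $k\ge2$, suppose $D_{k-1}$ is any positive multiple of $e^{k-1}$. Then $g^TD_{k-1}<0$ for large $T$, so (9) gives exactly $D_k=(g^Te^k)e^k$. In every case $D_k$ is a positive multiple of $e^k$.

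The vector $\delta_kD_k$ stays bounded, so the projection in (10) is inactive for large $T$. The new point is therefore $x^k-s_k(t)e^k$, where $s_k$ is continuous on $I$ and

$$s_k(t)=\frac{\theta\psi}{g^Te^k}\ \longrightarrow\ \theta c(t)\frac{\|v^k\|^2}{(v^k)^Te^k}=\theta c(t)\,\|y^k-y^{k+1}\|.$$

Since $\theta c-1$ changes sign at $b$, the intermediate value theorem gives, for large $T$, numbers $t_k\in I$ with $t_k\to b$ and $s_k(t_k)=\|y^k-y^{k+1}\|$. With $t=t_k$ the step lands exactly at $x^{k+1}$. Its predictor $\tilde x^k$ satisfies $\tilde x^k-z\to\tilde y^k$.

*The mapping.* Step $k$ evaluates $F_{k,t_k}$ only at $p=x^k$ and $p=\tilde x^k$. At each of these ten points,

$$\varepsilon_p:=F_{k,t_k}(p)-bG(p-z)\to0.$$

For large $T$, the ten points and $z$ are at mutual distances at least some $h>0$ independent of $T$. Define

$$F(x)=bG(x-z)+\sum_p\varepsilon_p\max\Big(0,\,1-\frac{\|x-p\|}{h}\Big).$$

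Fix $T$ so large that, in addition, the sum has Lipschitz constant less than $b/2$. Then $F$ is Lipschitz and strongly monotone, $F(z)=0$, and $F$ agrees with $F_{k,t_k}$ at $x^k$ and $\tilde x^k$.

The method applied to $F$ thus visits $x^1,\dots,x^5,x^6=x^2$. Since $D_5$ is a positive multiple of $e^1$, the last four steps repeat forever. Finally, $\|\xi^k\|/\|r^k\|=t_k<\eta$ in each of the five steps, so (8) holds throughout. ∎

The detailed algorithm in [4] changes $\beta_k$ only when $\|\xi^k\|/\|r^k\|$ exceeds $\eta$ or is at most $0.3$. Here that ratio stays in $(1/2,\eta)$, so the same cycle occurs under this adaptive rule with $\beta_1=1$. The argument of [4] does not exclude the cycle, because its Lemma 5, which is our (15), is proved before $\gamma$ is introduced.

### 4.2 Example II: continuity is needed

On $\mathbb R^2_+$ let $F_2\equiv0$ and

$$F_1(x)=\begin{cases}x_1-1,&x_1>1,\\ 0,&x=(1,0),\\ -1,&\text{otherwise.}\end{cases}$$

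Since $x_1>y_1$ implies $F_1(x)\ge F_1(y)$, the mapping is monotone. Its solution set is $\Omega^*=\{(1,0)\}$. Take $x^1=(2,1)$ and $\beta_k=\beta=\min(\eta,1/3)$.

Suppose $x^k=(1+a,1)$ with $a>0$, and $D_{k-1}$ is a nonnegative multiple of $(1,0)$. By (11), $r_2=0$ and $0<r_1<\beta a$. Thus $\tilde x_1>1$ and $\xi=-\beta r$, so (8) holds. From (6) and (17),

$$0<u_1\le\alpha f_1<\frac{\beta a}{1-\beta}\le\frac a2,\qquad u_2=f_2=0.$$

It follows that $D_k=g=(\alpha f_1,0)$ and $\delta_k\le1$. The first coordinate therefore moves by less than $a$, and the second does not move.

By induction the method runs forever with $x^k_2=1$. It does not converge to a solution, even for $\gamma=1$.
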